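# When Is Log-Linear Function Approximation Exact in Two-Player Zero-Sum Markov Games?

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for policy optimization in zero-sum Markov games hold up to an approximation error, which measures how well each player's features fit its advantage against the opponent's log-linear policies. It has been unclear which games make this error small. We classify the games in which it vanishes, for arbitrary features. With $n$ actions and $d$ features, the interaction between the players can take only finitely many forms across states, and we determine the maximum number exactly. It is $d+1$ when $n$ is prime, and of order $d^{\ell}$ when $n$ has $\ell$ prime factors, counted with multiplicity. We also prove a stable version: when the error is polynomially small, the interaction at a state is close to a combination of at most $\log_2 n$ out of $d$ fixed functions.

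## 1 Introduction

Policy optimization handles large state spaces by sharing a few parameters across many states. For two-player zero-sum Markov games, Zhao et al. (2022) analyzed a natural policy gradient (NPG) method in which each player uses a log-linear policy with its own features. The method alternates a **Greedy Step**, which solves a matrix game at every state, with an **Iteration Step**, which computes a best response. Its guarantee has no explicit dependence on the number of states, but it contains an approximation error that neither samples nor iterations reduce.

For a single agent, this error vanishes in every linear MDP (Jin et al., 2020; Agarwal et al., 2021), so a continuum of distinct states is allowed. In a game the requirement is circular. The features of the max player must span the effect of a softmax of the min player's features, and conversely. This leads to the following question:

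> *Which zero-sum games have small approximation error for log-linear policies, and how many different strategic situations can $d$ features then represent?*

We answer it completely for zero error, and up to polynomial losses for small error.

**Our contributions.** The payoff at a state is the sum of two single-agent terms and an *interaction*, which depends jointly on both policies. The single-agent terms can be arbitrary linear problems. The interaction is rigid.

1. First, we give a necessary and sufficient condition for zero error (Theorem 1). The players can interact only through *blocks* of features whose expectations are the same at all states, up to a scalar weight.
2. Second, we show that the weights are quantized, and find the exact maximum number of different interactions (Theorem 2). It is attained by games in which each state plays several small games in parallel. Zero error thus allows more than state aggregation, but only by an amount set by the factorization of $n$.
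3. Third, we prove a stable version of the block structure, with losses polynomial in $n$ and in the leverage of the features (Theorem 3).

The same analysis has an algorithmic consequence. The Greedy Step outputs a mixture of many policies, which lies outside the log-linear class. When the error is small, one log-linear policy fitted to this mixture is nearly as good (Theorem 4).

## 2 Related Work

The error we study is the compatible function approximation error of Sutton et al. (2000) and Agarwal et al. (2021), in the two-player form of Zhao et al. (2022). A closely related assumption is *independent linear function approximation*, under which a player's $Q$-function, averaged over the opponents' policy, is linear in that player's features (Cui et al., 2023; Wang et al., 2023; Dai et al., 2024). It remains in use (Viano et al., 2026; Gai and Shi, 2026). The examples of Cui et al. (2023) include tabular games, state abstractions, linear MDPs and congestion games. Our results apply to two-player zero-sum instances of this model whenever the assumption covers the log-linear policies. They do not concern methods based on joint features of both actions (Xie et al., 2020).

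The closest earlier result is that of Wang et al. (2023, Appendix D): linearity against *all* Markov policies makes a game essentially tabular. Their proof changes a policy at a single state, which a parametric policy generally cannot do, and they restrict the policy class to escape the conclusion. We use only log-linear policies, a much weaker hypothesis under which non-tabular examples exist. Pattathil et al. (2023) impose a special feature matrix to make the log-linear class convex. Theorem 4 derives a form of convexity from small error alone. For a single agent, Weisz et al. (2023) describe the structure of MDPs with linear action values.

Several ideas in our proofs are classical. The commutativity argument in Lemma 4 comes from the center of a higher-degree form (Harrison, 1975). Hessians of cumulant generating functions are used to find independent components by Yeredor (2000). Lemma 2 combines Jacobi rotations (Cardoso and Souloumiac, 1996) with a weighted trace as in Brockett (1991). The link between prime factors and independent events in a finite uniform space appears in Eisenberg and Ghosh (1987).

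## 3 Preliminaries

### 3.1 Two-Player Zero-Sum Markov Games

Consider a discounted game $(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$ with a measurable state space, $n=|\mathcal A|\ge2$ actions per player, and rewards in $[0,1]$. Given a value function $V$ with values in $[0,1/(1-\gamma)]$, the Greedy Step solves the matrix games
$$A_s(a,b)=(1-\gamma)\Big(r(s,a,b)+\gamma\,\mathbb E_{s'\sim\mathcal P(\cdot|s,a,b)}V(s')\Big)\in[0,1],$$
with $s$ drawn from a training distribution $\sigma$. Our results hold for any measurable family $(A_s)$ with entries in $[0,1]$, which we simply call a game. We write $\mathbb E_s$ for expectation under $\sigma$, and statements about states hold $\sigma$-almost everywhere.

Let $u=\mathbf 1/n$ be the uniform distribution, $\Pi=I-\mathbf 1u^\top$, and $C_s=\Pi A_s\Pi$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|Z\|=(\mathbb E_s|Z_s|^2)^{1/2}$.

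### 3.2 Function Approximation

The max and min players use policies
$$x_\xi(a|s)\propto\exp(\xi^\top\phi_{s,a}),\qquad f_\theta(b|s)\propto\exp(\theta^\top\psi_{s,b}),$$
with bounded features in $\mathbb R^d$. Let $\Phi_s,\Psi_s$ have these features as rows, and put $G_s=\Phi_s^\top\Phi_s/n$ and $H_s=\Psi_s^\top\Psi_s/n$. We center the features over actions, discard directions in which they vanish, and change coordinates so that
$$\Phi_s^\top\mathbf 1=0,\qquad \Psi_s^\top\mathbf 1=0,\qquad \mathbb E_sG_s=I,\qquad \mathbb E_sH_s=I.$$
This changes neither the policy classes nor the error defined below. The log-partition functions are
$$\Gamma_s(\xi)=\log\frac1n\sum_ae^{\xi^\top\phi_{s,a}},\qquad\Lambda_s(\theta)=\log\frac1n\sum_be^{\theta^\top\psi_{s,b}},$$
with averages $\Gamma=\mathbb E_s\Gamma_s$ and $\Lambda=\mathbb E_s\Lambda_s$. The gradient $\nabla\Lambda_s(\theta)=\Psi_s^\top f_\theta(s)$ is the expected feature. In particular, $\nabla\Lambda_s(0)=0$ and $\nabla^2\Lambda_s(0)=H_s$.

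### 3.3 Problem-Dependent Quantities

The first quantity is the loss of the regressions in the Greedy Step.

**Definition 1 (Approximation Error).** Let
$$\mathcal E_x(\xi,\theta)=\min_w\ \mathbb E_s\operatorname{Var}_{a\sim x_\xi(s)}\big[w^\top\phi_{s,a}-(A_sf_\theta(s))_a\big],$$
and define $\mathcal E_f$ symmetrically. The approximation error is $\varepsilon=\sup_{\xi,\theta}\max\{\mathcal E_x,\mathcal E_f\}\in[0,1]$.

Up to scaling, this is $\epsilon'_{approx}$ of Zhao et al. (2022), taken uniformly over the policy class. Their norm constraint on $w$ can only increase it. Their proof needs the bound only along the iterates, while the uniform bound is what one assumes before running the algorithm. Section 4.1 relaxes uniformity in the exact case.

**Definition 2 (Leverage).** $L$ is the least number $\ge1$ such that the normalized features satisfy $|\phi_{s,a}|^2,|\psi_{s,b}|^2\le L$.

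Taking traces shows that both normalized feature dimensions are at most $L$.

**Definition 3 (Interaction).** The interaction at $s$ is the function
$$\mathcal I_s(\xi,\theta)=(x_\xi(s)-u)^\top A_s(f_\theta(s)-u)=x_\xi(s)^\top C_sf_\theta(s).$$

The payoff $x_\xi(s)^\top A_sf_\theta(s)$ is $\mathcal I_s$ plus a function of $\xi$ alone and a function of $\theta$ alone. Without the interaction, the Greedy Step is a pair of unrelated contextual bandits.

## 4 Warm-up: Zero Approximation Error

We begin with an example. Let $n=2^m$, so that an action is a vector of $m$ signs. A state selects indices $j_1,\dots,j_m\in[d]$ and plays $m$ rounds of matching pennies in parallel, with payoff an affine function of $\sum_ca_cb_c$. Both players use the features $\sum_ca_ce_{j_c}$. Under $f_\theta$, the sign $b_c$ has mean $\tanh\theta_{j_c}$, so the max player's advantage is linear in its features. The error is zero, yet there are about $d^m/m!$ different interactions.

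Here the expectation of feature $j$ is the same at all states, apart from the number of rounds that use it. This motivates the next definition.

**Definition 4 (Block).** For a function $\lambda$ on $\mathcal S$, let
$$V_\lambda=\{v:\ v^\top\nabla\Lambda_s(\theta)=\lambda(s)\,v^\top\nabla\Lambda(\theta)\ \text{ for all }s,\theta\}.$$
If $V_\lambda\neq\{0\}$, we call it a block of the min player with weight $\lambda$. The blocks $U_\lambda$ of the max player are defined in the same way from $\Gamma$.

Differentiating at $\theta=0$ gives $H_sv=\lambda(s)v$ for $v\in V_\lambda$. Hence $0\le\lambda\le L$, $\mathbb E_s\lambda=1$, and blocks with different weights are orthogonal. Each player has at most $d$ blocks, and they do not depend on the payoffs.

**Theorem 1.** *Let $\lambda_1,\dots,\lambda_J$ be the weights for which both players have a block. Let $Q_j$ and $P_j$ be the orthogonal projections onto $U_{\lambda_j}$ and $V_{\lambda_j}$. Then $\varepsilon=0$ if and only if*
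$$A_s=\kappa_s\mathbf 1\mathbf 1^\top+\Phi_s\alpha\mathbf 1^\top+\mathbf 1\beta^\top\Psi_s^\top+\sum_{j:\lambda_j(s)>0}\frac{\Phi_sB_j\Psi_s^\top}{\lambda_j(s)}+N_s\tag{1}$$
*for scalars $\kappa_s$, vectors $\alpha,\beta$, matrices $B_j=Q_jB_jP_j$, and matrices $N_s$ with $N_sf_\theta(s)=0$ and $N_s^\top x_\xi(s)=0$ for all $\xi,\theta$. In that case*
$$\mathcal I_s(\xi,\theta)=\sum_{j=1}^J\lambda_j(s)\,\nabla\Gamma(\xi)^\top B_j\nabla\Lambda(\theta).\tag{2}$$

The first three terms of (1) are separable. The last has no effect when either player is log-linear. Thus the state enters the interaction only through the weights. If the players have no weight in common, zero error means no interaction at all.

We next count the possible weights. Write $n=\prod_qq^{\nu_q}$ over primes $q$, put $\ell=\sum_q\nu_q$, and define
$$N(n,d)=\max\Big\{\prod_{q\mid n}\binom{d_q+\nu_q}{\nu_q}:\ d_q\in\mathbb Z_{\ge0},\ \sum_{q\mid n}d_q=d\Big\}.$$

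**Theorem 2.** *(i) For any features, let $\lambda_1,\dots,\lambda_J$ be the weights of one player's blocks. There are primes $q_j\mid n$ and constants $c_j>0$ such that $k_j(s)=\lambda_j(s)/c_j$ is a nonnegative integer and*
$$\sum_{j:\,q_j=q}k_j(s)\le\nu_q\qquad\text{for every state }s\text{ and prime }q.\tag{3}$$
*Consequently, the features determine a partition of $\mathcal S$ into at most $N(n,d)$ cells such that, in every game with $\varepsilon=0$, states in the same cell have the same interaction.*

*(ii) For all $n$ and $d$, there are a Markov game and features with $\varepsilon=0$ and exactly $N(n,d)$ different interactions, for every value function $V$.*

We have $(d/\ell)^\ell\le N(n,d)\le\binom{d+\ell}{\ell}$. Some exact values are:

| Actions $n$ | prime | $6$ | $2^m$ |
|---|---|---|---|
| $N(n,d)$ | $d+1$ | $\lfloor(d+2)^2/4\rfloor$ | $\binom{d+m}{m}$ |

For prime $n$, features represent no more interactions than a table with $d+1$ entries. Since the partition ignores payoffs, it serves every outer iteration in which the error vanishes.

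Theorem 2 also excludes the most natural source of examples. Suppose that $\mathcal S$ is a connected metric space, $\sigma$ has full support, and the features are continuous. Each weight has the form $v^\top H_sv$, so it is continuous, and it takes finitely many values. It is therefore constant, and zero error forces *the same interaction at all states*.

### 4.1 Extension: Random Parameters

The exact results do not need a hypothesis on all policies.

**Proposition 1.** *If $\mathcal E_x(\xi,\theta)=\mathcal E_f(\xi,\theta)=0$ on a set of positive Lebesgue measure, then $\varepsilon=0$.*

So, outside the class of Theorem 1, a random initialization with a density has positive error almost surely. The proofs for this section are in Appendix B.

## 5 Nonzero Approximation Error

We now allow any error. The weights need no longer be integers, but they remain sparse. Below, $C$ denotes an absolute constant.

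**Theorem 3.** *For every game and all features, there are $J\le d$ functions $\mathcal I^{(j)}(\xi,\theta)$, bounded by $(Ln)^C$, and weights $\mu_j:\mathcal S\to[0,L]$ with the following properties. At most $\lfloor\log_2n\rfloor$ weights are nonzero at any state, and*
$$\sup_{\xi,\theta}\Big\|\mathcal I_s(\xi,\theta)-\sum_{j=1}^J\mu_j(s)\,\mathcal I^{(j)}(\xi,\theta)\Big\|\le(Ln)^C\varepsilon^{1/576}.$$
*Hence, for every $\delta\in(0,1]$, there is a partition of $\mathcal S$ into at most $((Ln)^C/\delta)^{\lfloor\log_2n\rfloor}$ cells such that each $\mathcal I_s(\xi,\theta)$ is within $\delta+(Ln)^C\varepsilon^{1/576}$ in $L_2(\sigma)$ of a function constant on cells. For $n$ a power of two, the sparsity $\log_2n$ cannot be reduced.*

Discretizing the features directly takes a number of cells exponential in $d$. Theorem 3 gives a number polynomial in $L$ for fixed $n$, and quasi-polynomial in general. Conversely, a game whose interaction has no such abstraction has an error floor that is at least inverse polynomial. We have not optimized the exponent of $\varepsilon$, and the bound is informative only when $\varepsilon$ is polynomially small.

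If $\mathcal S$ is finite and the misspecification is bounded uniformly over states and actions, we are free to choose $\sigma$. By Kiefer and Wolfowitz (1960), a finite set spanning $\mathbb R^d$ carries a distribution whose second moment $\Sigma$ satisfies $z^\top\Sigma^{-1}z\le d$ on the set. Mixing any target distribution equally with the state marginals of the two players' designs gives $L\le3nd$.

Our last result concerns the output of the Greedy Step. It is a state-wise average $\bar x=\frac1T\sum_tx_{\xi_t}$, and its quality is measured by
$$\operatorname{val}(x)=\mathbb E_s\min_b\,(A_s^\top x(s))_b .$$

**Theorem 4.** *For any $\xi_1,\dots,\xi_T$, the log-likelihood $\mathbb E_s\mathbb E_{a\sim\bar x(s)}\log x_\xi(a|s)$ has a unique maximizer $\bar\xi$, and*
$$|\operatorname{val}(x_{\bar\xi})-\operatorname{val}(\bar x)|\le(Ln)^C\varepsilon^{1/4}.$$

Thus the Greedy Step can return one parameter vector in place of $T$, at no cost when $\varepsilon=0$. Fitting $\bar\xi$ is a concave maximization that uses no rewards or transitions. The proofs for this section are in Appendix C.

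## 6 Conclusion

We classified the zero-sum games in which log-linear policies have zero approximation error, counted their interactions exactly, and showed that the structure is stable. Finiteness of the action set is essential. Gaussian policies with means $\xi^\top s$ and $\theta^\top s$ and payoff $ab$ have zero error and a continuum of interactions. Two questions remain open here: whether Theorem 3 holds without the factor in $L$, and what can be said when the error is small only along one run of the algorithm.

## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.
- R. Brockett. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra Appl.*, 1991.
- J.-F. Cardoso, A. Souloumiac. Jacobi angles for simultaneous diagonalization. *SIAM J. Matrix Anal. Appl.*, 1996.
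- Q. Cui, K. Zhang, S. Du. Breaking the curse of multiagents in a large state space: RL in Markov games with independent linear function approximation. *COLT*, 2023.
- Y. Dai, Q. Cui, S. Du. Refined sample complexity for Markov games with independent linear function approximation. *COLT*, 2024.
- B. Eisenberg, B. Ghosh. Independent events in a discrete uniform probability space. *Amer. Statist.*, 1987.
- J. Gai, L. Shi. Taming the curses of multiagency in robust Markov games with large state space through linear function approximation. arXiv:2605.03125, 2026.
- D. Harrison. A Grothendieck ring of higher degree forms. *J. Algebra*, 1975.
- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- S. Pattathil, K. Zhang, A. Ozdaglar. Symmetric (optimistic) natural policy gradient for multi-agent learning with parameter convergence. *AISTATS*, 2023.
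- R. Sutton, D. McAllester, S. Singh, Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 2000.
- L. Viano, T. Freihaut, E. Nevali, V. Cevher, M. Geist, G. Ramponi. Multi-agent imitation learning with function approximation: Linear Markov games and beyond. arXiv:2602.22810, 2026.
- Y. Wang, Q. Liu, Y. Bai, C. Jin. Breaking the curse of multiagency: Provably efficient decentralized multi-agent RL with function approximation. *COLT*, 2023.
- G. Weisz, A. György, C. Szepesvári. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*, 2023.
- Q. Xie, Y. Chen, Z. Wang, Z. Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. *COLT*, 2020.
- A. Yeredor. Blind source separation via the second characteristic function. *Signal Processing*, 2000.
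- Y. Zhao, Y. Tian, J. Lee, S. Du. Provably efficient policy optimization for two-player zero-sum Markov games. *AISTATS*, 2022. arXiv:2102.08903.

## A Basic Results

We write $X\lesssim Y$ if $X\le(Ln)^CY$ for an absolute constant $C$. We write $Z\approx_\eta Z'$ if $\|Z-Z'\|\lesssim\eta$, uniformly in the parameters $\xi,\theta$. For $\eta=0$ this is equality almost everywhere. By continuity and a countable dense set of parameters, one null set then serves all parameters.

The matrices $A_s,\Phi_s,\Psi_s$ have norm $\lesssim1$. So do the derivatives of orders one to four of $\Gamma_s,\Lambda_s,x_\xi(s),f_\theta(s)$, since they are polynomials in bounded moments and probabilities. Multiplying by such quantities, or averaging over $s$, preserves $\approx_\eta$.

**Lemma 1 (Interpolation).** *Let $F_s(\theta)$ have derivatives of orders one to three of size $\lesssim1$, and let $F\approx_\eta0$ with $\eta\le1$. Then its first derivatives are $\approx_{\eta^{1/2}}0$ and its second derivatives are $\approx_{\eta^{1/4}}0$.*

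*Proof.* The case $\eta=0$ is clear. Otherwise, Taylor's formula gives $\|\partial_iF(\theta)\|\lesssim\eta/t+t$ for all $t>0$. Take $t=\sqrt\eta$. Then apply the same argument to $\partial_iF$. ∎

**Lemma 2 (Joint diagonalization).** *Let $H_s$ be symmetric $r\times r$ matrices with $|H_s|\le M$, and let $\eta^2=\mathbb E_{s,t}|H_sH_t-H_tH_s|^2$ for independent $s,t\sim\sigma$. In some orthonormal basis, $\|(H_s)_{ij}\|\le(r^{3/2}M\eta)^{1/3}$ for all $i\ne j$.*

*Proof.* Put $h_s=\sum_ii\,(H_s)_{ii}$, so $|h_s|\le r^{3/2}M$. Choose an orthonormal basis that maximizes $\mathbb E_sh_s^2$, and let $X=\mathbb E_s[h_sH_s]$. Rotating basis vectors $i$ and $j$ by an angle $\tau$ adds
$$(i-j)\big[\sin2\tau\,(H_s)_{ij}-\sin^2\tau\,((H_s)_{ii}-(H_s)_{jj})\big]$$
to $h_s$. The objective therefore changes by
$$4(i-j)X_{ij}\,\tau+\big[4(i-j)^2\|(H_s)_{ij}\|^2-2(i-j)(X_{ii}-X_{jj})\big]\tau^2+O(\tau^3).$$
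By maximality, $X$ is diagonal and $2\|(H_s)_{ij}\|^2\le|X_{ii}-X_{jj}|$. The $(i,j)$ entry of $XH_s-H_sX$ is $(X_{ii}-X_{jj})(H_s)_{ij}$. By Cauchy–Schwarz,
$$2\|(H_s)_{ij}\|^3\le\|XH_s-H_sX\|\le r^{3/2}M\eta.\qquad∎$$

The next lemma is the only place where we use that both players face the same matrix.

**Lemma 3 (Moment identities).** *Let $B=\mathbb E_s[\Phi_s^\top C_s\Psi_s]/n^2$ and $\eta=\varepsilon^{1/4}$. There is a vector $\alpha$ such that*

- *(a) $\Pi A_su\approx_\eta\Phi_s\alpha$;*
- *(b) $G_sB\approx_\eta BH_s$;*
- *(c) $C_sf_\theta(s)\approx_\eta\Phi_sB\nabla\Lambda(\theta)$;*
- *(d) $B\nabla\Lambda_s(\theta)\approx_\eta BH_s\nabla\Lambda(\theta)$;*
- *(e) $\mathcal I_s(\xi,\theta)\approx_\eta\nabla\Gamma(\xi)^\top BH_s\nabla\Lambda(\theta)$.*

*The same statements hold with the players exchanged and $A_s,C_s,B$ transposed.*

*Proof.* We have $\mathcal E_x(0,\theta)=\frac1n\min_w\|\Phi_sw-\Pi A_sf_\theta(s)\|^2$. The least-squares coefficient of a target $Z_s$ is $\mathbb E_s[\Phi_s^\top Z_s]/n$. Taking $\theta=0$ gives (a).

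Since $C_sf_\theta(s)=\Pi A_sf_\theta(s)-\Pi A_su$, we get
$$C_sf_\theta(s)\approx_{\sqrt\varepsilon}\Phi_sw(\theta),\qquad w(\theta)=\mathbb E_s[\Phi_s^\top C_sf_\theta(s)]/n.$$
The Jacobian of $f_\theta(s)$ at $0$ is $\Psi_s/n$, so that of $w$ is $B$. Lemma 1, applied for each player, gives
$$C_s\Psi_s/n\approx_\eta\Phi_sB,\qquad\Phi_s^\top C_s/n\approx_\eta B\Psi_s^\top.\tag{4}$$
Multiply the first relation on the left by $\Phi_s^\top/n$ and the second on the right by $\Psi_s/n$. This proves (b).

Applying the second relation to $f_\theta(s)$ gives
$$\Phi_s^\top C_sf_\theta(s)/n\approx_\eta B\nabla\Lambda_s(\theta).\tag{5}$$
Averaging over $s$ shows $w(\theta)\approx_\eta B\nabla\Lambda(\theta)$, which proves (c). Multiplying (c) by $\Phi_s^\top/n$ and using (5) and (b) proves (d).

Finally, (c) gives $\mathcal I_s\approx_\eta\nabla\Gamma_s(\xi)^\top B\nabla\Lambda(\theta)$. The exchanged form of (d) is $B^\top\nabla\Gamma_s\approx_\eta B^\top G_s\nabla\Gamma$. Together with (b), this proves (e). ∎

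**Lemma 4 (Commutation).** *Consider normalized features of dimension $r$ and leverage at most $L$. If $\nabla\Lambda_s(\theta)\approx_\eta H_s\nabla\Lambda(\theta)$ with $\eta\le1$, then in some orthonormal basis $H_s\approx_{\eta^{1/12}}\operatorname{diag}(H_s)$.*

*Proof.* Fix $\theta$, and let $\Theta_\theta=D^3\Lambda(\theta)$. By Lemma 1, the trilinear forms $D^3\Lambda_s(\theta)[y,v,w]$ and $\Theta_\theta[H_sy,v,w]$ agree up to $\eta^{1/4}$. The first form is symmetric, so $H_s$ can be moved between the arguments of $\Theta_\theta$ at cost $\lesssim\eta^{1/4}$. Hence, as tensors in $L_2(\sigma\otimes\sigma)$,
$$\Theta_\theta[H_sH_ty,v,w]\approx\Theta_\theta[H_ty,H_sv,w]\approx\Theta_\theta[y,H_sv,H_tw]\approx\Theta_\theta[H_sy,v,H_tw]\approx\Theta_\theta[H_tH_sy,v,w],\tag{6}$$
each step with error $\lesssim\eta^{1/4}$.

We now show that these forms detect every direction. For a vector $z$, put $g_i(\tau)=z^\top\nabla\Lambda(\tau e_i)$. Then $g_i(0)=0$, $g_i'(0)=z_i$, and $|g_i|\le\sqrt L\,|z|$. Taylor's formula on $[0,2L]$ gives
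$$|z_i|\le\frac{|z|}{2\sqrt L}+\int_0^{2L}|g_i''(\tau)|\,d\tau.$$
Since $r\le L$, it follows that
$$|z|\le2\sum_i\int_0^{2L}\big|\Theta_{\tau e_i}[z,e_i,e_i]\big|\,d\tau.$$
Apply this to each column of $H_sH_t-H_tH_s$. By (6) and Minkowski's inequality, the commutator has $L_2(\sigma\otimes\sigma)$ norm $\lesssim\eta^{1/4}$. Lemma 2 completes the proof. ∎

## B Proof for Section 4

**Proof sketch.** Lemma 3 makes the interaction a linear function of $H_s$, and Lemma 4 diagonalizes the relevant part of $H_s$. This yields the blocks. Features in different blocks are independent under a uniform action, and a uniform space with $n$ points has little room for independence.

**Proof of Theorem 1.** *Sufficiency.* If $\lambda_j(s)>0$, the definition of a block gives
$$\lambda_j(s)^{-1}\Phi_sB_j\Psi_s^\top f_\theta(s)=\Phi_sB_j\nabla\Lambda(\theta).\tag{7}$$
If $\lambda_j(s)=0$, then $G_sQ_j=0$, so $\Phi_sB_j=0$. Thus (1) implies that $A_sf_\theta(s)$ equals $\Phi_s\big(\alpha+\sum_jB_j\nabla\Lambda(\theta)\big)$ plus a multiple of $\mathbf 1$. Hence $\mathcal E_x=0$, and symmetrically $\mathcal E_f=0$. Multiplying by $(x_\xi(s)-u)^\top$, and subtracting the same expression at $\theta=0$, gives (2).

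*Necessity.* Let $\varepsilon=0$, so that Lemma 3 holds with equalities. By (b), $B^\top BH_s=B^\top G_sB$ is symmetric. Thus $H_s$ commutes with $B^\top B$ and preserves the row space $W$ of $B$. By (d),
$$v^\top\nabla\Lambda_s(\theta)=(H_sv)^\top\nabla\Lambda(\theta)\qquad\text{for all }v\in W\text{ and all }\theta.\tag{8}$$
The features projected onto $W$ therefore satisfy Lemma 4 with $\eta=0$. So $W$ has a basis of common eigenvectors of the $H_s$. By (8), each of them lies in a block.

Let $v\in V_\lambda$. By (b), $G_sBv=\lambda(s)Bv$. The exchanged form of (8) holds on the range of $B$, so $Bv\in U_\lambda$. Consequently $B=\sum_jB_j$, where $B_j=BP_j$ satisfies $B_j=Q_jB_jP_j$.

Now expand
$$A_s=(u^\top A_su)\mathbf 1\mathbf 1^\top+\Pi A_su\,\mathbf 1^\top+\mathbf 1u^\top A_s\Pi+C_s.$$
By (a) and its exchanged form, the first three terms are as in (1). Let $N_s$ be $C_s$ minus the sum in (1). By (c) and (7), $N_sf_\theta(s)=0$. Symmetrically, $N_s^\top x_\xi(s)=0$. ∎

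**Proof of Theorem 2(i).** We treat the min player. Delete a null set so that the block identities hold at every remaining state. Choose unit vectors $v_j\in V_{\lambda_j}$ and put $K_j(t)=\Lambda(tv_j)$.

*Independence.* For $i\ne j$, the quantity $v_i^\top\nabla^2\Lambda_s(\theta)v_j$ equals $v_i^\top\nabla^2\Lambda(\theta)v_j$ multiplied by $\lambda_i(s)$. It also equals the same number multiplied by $\lambda_j(s)$. The weights differ, so $v_i^\top\nabla^2\Lambda(\theta)v_j=0$ for all $\theta$. Integrating the block identities gives
$$\Lambda_s\Big(\sum_jt_jv_j\Big)=\sum_j\lambda_j(s)K_j(t_j).$$
Thus, for uniform $b$, the variables $Y_{s,j}=v_j^\top\psi_{s,b}$ are independent. Their moment generating functions are $Z_{s,j}=\exp(\lambda_j(s)K_j)$, and their variances are $\lambda_j(s)$.

*Finitely many values.* Let $\pi_j(s)$ be the probability that $Y_{s,j}$ attains its maximum. Then
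$$\log\pi_j(s)=\lim_{t\to\infty}\Big(\log Z_{s,j}(t)-t\,\frac{Z_{s,j}'(t)}{Z_{s,j}(t)}\Big)=-\lambda_j(s)\,h_j,$$
where $h_j=\lim_{t\to\infty}(tK_j'(t)-K_j(t))$. A state with $\lambda_j(s)>0$ has $0<\pi_j(s)<1$, so this limit exists and is positive. Since $n\pi_j(s)\in\{1,\dots,n\}$, the weight $\lambda_j$ takes finitely many values.

*Rational ratios.* Suppose $\lambda_j(s),\lambda_j(s')>0$. The identity
$$\lambda_j(s')\,Z_{s,j}'/Z_{s,j}=\lambda_j(s)\,Z_{s',j}'/Z_{s',j}$$
extends from $\mathbb R$ to an identity of meromorphic functions. The entire function $Z_{s,j}$ has exponential type. If it had no zero, Hadamard's factorization theorem would make it $e^{a+bt}$, which is impossible for positive variance. Comparing residues at a zero shows that $\lambda_j(s')/\lambda_j(s)$ is rational. Hence $\lambda_j=c_jk_j$, where the values of $k_j$ are nonnegative integers with greatest common divisor one.

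*Divisibility.* Put $\omega_j=e^{-c_jh_j}\in(0,1)$, so that $\pi_j(s)=\omega_j^{k_j(s)}$. These powers are rational, so $\omega_j$ is rational by Bézout's identity. Let $q_j$ be a prime dividing its reduced denominator.

Fix a prime $q$. By independence, the event that all $Y_{s,j}$ with $q_j=q$ attain their maxima has probability $\prod_{j:q_j=q}\omega_j^{k_j(s)}$. The $q$-adic valuation of this number is at most $-\sum_{j:q_j=q}k_j(s)$. The probability is a positive multiple of $1/n$, so its valuation is at least $-\nu_q$. This proves (3), and also $q_j\mid n$.

If $d_q$ blocks are assigned the prime $q$, then $\sum_qd_q\le d$, and (3) has $\prod_q\binom{d_q+\nu_q}{\nu_q}\le N(n,d)$ solutions. Partition the states by the vector $k(s)$ and apply (2). ∎

**Proof of Theorem 2(ii).** Write $n=p_1\cdots p_\ell$ as a product of primes. Identify an action with digits $a_c\in[p_c]$, and put $g_c(a)=\mathbb 1\{a_c=1\}-1/p_c$. Take optimal $(d_q)$, and assign primes $q_j$ to the coordinates $j\in[d]$ so that $q$ is used $d_q$ times.

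The states are the $N(n,d)$ solutions $k$ of (3), with $\sigma$ uniform. At state $k$, attach $k_j$ digits of base $q_j$ to coordinate $j$, using no digit twice. Write $j(c)$ for the coordinate of an attached digit. Summing over attached digits, define
$$\phi_{k,a}=\psi_{k,a}=\sum_cg_c(a)\,e_{j(c)},\qquad r(k,a,b)=\frac12+\frac1{2\ell}\sum_cg_c(a)g_c(b).$$
Let the transitions be independent of the actions, so that $A_k$ is $(1-\gamma)r(k,\cdot,\cdot)$ plus a constant.

Under $f_\theta$ the digits are independent. A digit attached to $j$ has $\mathbb Eg_c=m_j(\theta_j)$, where
$$m_j(t)=\frac{e^t}{e^t+q_j-1}-\frac1{q_j}.$$
Hence $(A_kf_\theta(k))_a$ is a constant plus $\frac{1-\gamma}{2\ell}\phi_{k,a}^\top m(\theta)$. By symmetry, $\varepsilon=0$. Moreover,
$$\mathcal I_k(\xi,\theta)=\frac{1-\gamma}{2\ell}\sum_jk_j\,m_j(\xi_j)\,m_j(\theta_j).\tag{9}$$
The $d$ products are linearly independent functions, so all the interactions are different. ∎

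**Proof of Proposition 1.** Every $x_\xi(s)$ has full support, so $\mathcal E_x(\xi,\theta)=0$ if and only if $\mathcal E_x(0,\theta)=0$. We have
$$\mathcal E_x(0,\theta)=\tfrac1n\|\Pi A_sf_\theta(s)\|^2-\big|\tfrac1n\mathbb E_s\Phi_s^\top A_sf_\theta(s)\big|^2.$$
This function is real analytic, because bounded features make $f_\theta(s)$ holomorphic and bounded in a complex strip that does not depend on $s$. By Fubini's theorem it vanishes on a set of positive measure, so it vanishes identically. The same argument applies to $\mathcal E_f$. ∎

## C Proof for Section 5

**Proof sketch.** We discard the small singular values of $B$, diagonalize the rest of $H_s$, and merge coordinates with similar weights. If many merged coordinates were active at one state, a policy could push them to any pattern of extremes. Different patterns would need different actions.

**Proof of Theorem 3.** The case $\varepsilon=0$ follows from Theorems 1 and 2, since $\ell\le\log_2n$. Let $\varepsilon>0$, and put $\eta=\varepsilon^{1/4}$, $\eta_1=\eta^{1/3}$ and $\zeta=\varepsilon^{1/576}$. Note that $\eta_1^{1/12}=\zeta^4$.

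*Step 1: removing weak directions.* The matrix $B$ has at most $L$ singular values. So $[\eta_1,2\eta_1]$ contains an open interval of length $\eta_1/(L+1)$ that is free of them. Let $P$ project onto the span $W$ of the right singular vectors above this interval.

By Lemma 3(b), $B^\top BH_s\approx_\eta H_sB^\top B$. The eigenvalues of $B^\top B$ on $W$ and on $W^\perp$ differ by at least $\eta_1^2/(L+1)$. Comparing entries in an eigenbasis gives
$$\|PH_s(I-P)\|\lesssim\eta/\eta_1^2=\eta_1.$$
Also $|Pv|\le|Bv|/\eta_1$ for all $v$, and $|B(I-P)|\lesssim\eta_1$. Lemma 3(d) and (e) now give
$$P\nabla\Lambda_s\approx_{\eta_1}PH_sP\,\nabla\Lambda,\qquad\mathcal I_s\approx_{\eta_1}\nabla\Gamma^\top B\,PH_sP\,\nabla\Lambda.\tag{10}$$
If $W=\{0\}$, take $J=0$. Otherwise, in Steps 2 and 3 we project the features onto $W$ and restrict $\theta$ to $W$. The projected features are normalized, have leverage at most $L$, and satisfy $\nabla\Lambda_s\approx_{\eta_1}H_s\nabla\Lambda$.

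*Step 2: forming blocks.* By Lemma 4, there is an orthonormal basis of $W$ in which $H_s$ is diagonal up to $\zeta^4$. Let $\lambda_i(s)=(H_s)_{ii}\in[0,L]$. Using Lemma 1 for the second relation, we get
$$\partial_i\Lambda_s\approx_{\zeta^4}\lambda_i(s)\,\partial_i\Lambda,\qquad\partial_i\partial_{i'}\Lambda_s\approx_{\zeta^4}\lambda_i(s)\,\partial_i\partial_{i'}\Lambda.\tag{11}$$
Exchanging $i$ and $i'$ shows that $\|\lambda_i-\lambda_{i'}\|\cdot|\partial_i\partial_{i'}\Lambda(\theta)|\lesssim\zeta^4$.

Join $i$ and $i'$ when $\|\lambda_i-\lambda_{i'}\|\le\zeta^2$. Let $P_1,\dots,P_J$ be the coordinate projections of the connected components. Choose a representative $i_j$ in each, and put $\bar\mu_j=\lambda_{i_j}$. Paths in the graph have at most $L$ edges, so
$$H_s\approx_{\zeta^2}\sum_j\bar\mu_j(s)P_j,\qquad|\partial_{i_j}\partial_{i_{j'}}\Lambda(\theta)|\lesssim\zeta^2\quad(j\ne j').\tag{12}$$

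*Step 3: sparsity.* Let $Y_j(b)$ be coordinate $i_j$ of $\psi_{s,b}$. Its variance under uniform $b$ is $\bar\mu_j(s)$. For a sign vector $\omega\in\{\pm1\}^J$, put
$$\theta^\omega=\zeta^{-1}\sum_j\omega_je_{i_j}.$$
By (12), dropping all coordinates of $\theta^\omega$ other than $i_j$ changes $\partial_{i_j}\Lambda$ by $\lesssim\zeta$. By (11),
$$\partial_{i_j}\Lambda_s(\theta^\omega)\approx_\zeta\partial_{i_j}\Lambda_s(\zeta^{-1}\omega_je_{i_j}).$$
The right side, multiplied by $\omega_j$, is the mean of $\omega_jY_j$ under its softmax at temperature $\zeta$. This mean is within $\zeta\log n$ of $\max_b\omega_jY_j(b)$. Hence the nonnegative deficit
$$\Delta_s(\omega)=\mathbb E_{b\sim f_{\theta^\omega}(s)}\sum_j\Big[\max_{b'}\omega_jY_j(b')-\omega_jY_j(b)\Big]$$
satisfies $\|\Delta_s(\omega)\|\lesssim\zeta$. So does its average $\bar\Delta_s$ over $\omega$.

Put $k=\lfloor\log_2n\rfloor+1$, so that $n<2^k\le2n$. If $J<k$, the weights are already sparse. Otherwise, fix $s$ and consider the $k$ indices with the largest $\bar\mu_j(s)$. Each of the $2^k$ sign patterns on these indices has an extension $\omega$ with $\Delta_s(\omega)\le2n\bar\Delta_s$. For that extension, some action $b$ makes the sum inside $\Delta_s(\omega)$ at most $2n\bar\Delta_s$.

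Since $2^k>n$, two patterns share an action. At an index $j$ where they differ, this action is within $2n\bar\Delta_s$ of both the maximum and the minimum of $Y_j$. So $Y_j$ has range at most $4n\bar\Delta_s$, and $\sqrt{\bar\mu_j(s)}\le2n\bar\Delta_s$. The $k$-th largest weight is therefore at most $2n\sqrt L\,\bar\Delta_s$.

Define $\mu(s)$ by keeping the $k-1$ largest entries of $\bar\mu(s)$ and setting the others to zero. Then $\mu\approx_\zeta\bar\mu$. By (10) and (12), the first claim holds with
$$\mathcal I^{(j)}(\xi,\theta)=\nabla\Gamma(\xi)^\top BP_j\nabla\Lambda(\theta),$$
where $\Lambda$ again refers to the full features.

*Step 4: the partition and optimality.* Round each weight down to a multiple of $\delta/(Ln)^{C'}$. For a large enough absolute constant $C'$, this changes the sum by at most $\delta$. A rounded vector is specified by at most $k-1$ pairs of an index and a value, which gives the stated number of cells.

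For optimality, take $n=2^m$ and the game of Theorem 2(ii), in which $\varepsilon=0$. By (9), its interactions correspond linearly to $\binom{d+m}{m}$ distinct vectors in $\{0,\dots,m\}^d$. Sparsity $m-1$ would place them in at most $d^{m-1}$ subspaces of dimension at most $m-1$. A vector in such a subspace is determined by some fixed $m-1$ coordinates, so each subspace contains at most $(m+1)^{m-1}$ of them. This is impossible for large $d$. ∎

**Proof of Theorem 4.** Let $\bar m=\mathbb E_s[\Phi_s^\top\bar x(s)]=\frac1T\sum_t\nabla\Gamma(\xi_t)$. Up to a constant, the negative log-likelihood is $\Gamma(\xi)-\bar m^\top\xi$. It is the average of the functions $\Gamma(\xi)-\nabla\Gamma(\xi_t)^\top\xi$. Each of these is strictly convex and has a minimizer, so each is coercive. Thus $\bar\xi$ exists, is unique, and satisfies $\nabla\Gamma(\bar\xi)=\bar m$.

For any policy $x$,
$$\min_b\,(A_s^\top x(s))_b=x(s)^\top\Pi A_su+\min_b\,\big(A_s^\top u+C_s^\top x(s)\big)_b.$$
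Take $x=\bar x$ or $x=x_{\bar\xi}$, and let $\eta=\varepsilon^{1/4}$. By Lemma 3(a), the expectation of the first term is within $\lesssim\eta$ of $\alpha^\top\bar m$ in both cases. By the exchanged form of Lemma 3(c), averaged over $t$ in the first case, $C_s^\top x(s)\approx_\eta\Psi_sB^\top\bar m$ in both cases. The minimum over $b$ is $1$-Lipschitz, so the two values differ by $\lesssim\eta$. ∎
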